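# A Short Proof for the Urbaniak–Weismantel–Ziegler Test Set Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Urbaniak, Weismantel & Ziegler gave three variants of the Buchberger algorithm for integer programs in inequality form with non-negative data and finite upper bounds. We prove the correctness of all three by a single induction on the distance between two feasible points: each variant terminates, and the output vectors that satisfy the natural size bounds form a test set. The inductive step looks only at the three best feasible points of an interval. It uses no paths and no representations of vectors as sums. It also shows that reducible differences may be discarded instead of being reduced.

**Keywords:** integer programming, test sets, Buchberger algorithm, completion, exchange heuristics.

## 1 Introduction

The subject of this note is the integer program

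$$\text{(IP)}\qquad \max\{c^Tx:\ Ax\le b,\ \ 0\le x\le u,\ \ x\in\mathbb Z^n\},$$

with $A\in\mathbb N^{m\times n}$, $b\in\mathbb N^m$ and $c,u\in\mathbb N^n$, where $0\in\mathbb N$. A test set supplies an improving step for each feasible point that is not optimal.

Conti & Traverso [2] showed how to solve integer programs with Buchberger's algorithm [1], and Thomas [8] put their method into geometric form. For (IP), Urbaniak, Weismantel & Ziegler [10] proposed three variants that start from the unit vectors and repeatedly form differences. Their main result is the correctness of these variants [10, Theorems 3.2, 3.8 and 3.11].

The proof in [10] joins two feasible points by a path whose worst point is as good as possible, and then reroutes the path around that point. This is done once for each variant. The second variant also requires converting a whole sequence of reductions into a unimodal path [10, Proposition 3.6]. The third requires a special class of paths that is preserved under rerouting. The path argument also underlies the treatments of Hemmecke & Malkin [5, Lemma 6] and Malkin [6, Section 4]. Thomas & Weismantel [9] give an algebraic derivation through truncated Gröbner bases of toric ideals.

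Our proof replaces these constructions by one observation. Given feasible points $x$ and $y$, with $y$ the better one, let $z$ be the best of the other feasible points between them. If $z$ is better than $x$, it can take the place of $y$. If not, an improving step from $z$ towards $x$ can only land on $x$, and one towards $y$ can only land on $y$. By induction both steps have been computed, so the algorithm has examined their difference $y-x$.

The closest precedent we know is Hemmecke's work on Hilbert and Graver bases [3, Section 3], [4, Section 3]. He proceeds by increasing norm and replaces normal forms by reducibility tests; his correctness proofs rewrite an extremal representation of a vector as a sum. Obtaining test vectors from regions with no further lattice points is the idea behind Scarf's neighbors [7]. We have not found the argument below in the literature, and it uses no result from any of these papers.

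We fix some notation. The relation $\le$ is componentwise, $e_1,\dots,e_n$ are the unit vectors, $v^+$ and $v^-$ are the positive and negative parts of $v=v^+-v^-$, and $|v|$ is the $\ell_1$-norm. The symbol $\prec$ denotes a term order refining $c$. This is a translation invariant linear order on $\mathbb Z^n$ such that $e_i\succ0$ for all $i$, and such that $c^Tx<c^Ty$ implies $x\prec y$. The words "better", "best" and "optimal" refer to this order, larger points being better. Since $A\ge0$, an integral point $z$ with $0\le z\le x$ is feasible whenever $x$ is.

**Definition 1.1** A vector $v\in\mathbb Z^n$ is *admissible* if $-u\le v\le u$ and $-b\le Av\le b$. A *test set* for (IP) is a set of admissible vectors $v\succ0$ that contains, for each non-optimal feasible point $x$, a vector $v$ with $x+v$ feasible.

The difference of two feasible points is always admissible. Hence an inadmissible vector can never serve as a step, and deleting it has no effect on the improvement of feasible points.

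Section 2 recalls the algorithms and Section 3 proves them correct. Section 4 draws two further consequences from the proof.

## 2 The three variants

**Definition 2.1** ([10]) A vector $v\succ0$ *reduces* a vector $w\neq0$ if

$$v^+\le w^+,\qquad v^-\le w^-,\qquad (Av)^+\le(Aw)^+.$$

In particular, every $w\succ0$ reduces itself. Variants I, II and III below are Algorithms 3.1, 3.7 and 3.10 of [10], respectively, with the understanding that the zero vector is never stored.

**Algorithm 2.2** ([10])

(1) Set $B:=\{e_1,\dots,e_n\}$.

(2) Repeat the following *pass* until one pass leaves $B$ unchanged.

(2.1) The *candidates* are the admissible vectors $w\succ0$ that are differences of two elements of $B$. In Variant III, at least one of the two elements must be a unit vector.

(2.2) Treat each candidate $w$ as follows.

- *Variant I.* Insert $w$ into $B$.
- *Variant II.* While $w\ne0$ and some $v\in B$ reduces some $r\in\{w,-w\}$, replace $w$ by $r-v$. If the final $w$ is not zero, insert whichever of $\pm w$ is $\succ0$.
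- *Variant III.* Insert $w$ unless it is reduced by some $v\in B$ with $v\le w$.

(3) Output $B$.

The order of the candidates and the choice of the reducing vectors are arbitrary. For correctness it also does not matter whether new vectors already produce candidates in the current pass.

Termination follows as in [10]. If $v$ reduces $r$, then $|r_i-v_i|=|r_i|-|v_i|$ for all $i$. So the inner loop of Variant II stops, and in every variant the inserted vectors lie in the finite set $\{w\in\mathbb Z^n:-u\le w\le u\}$. Each pass except the last inserts a new one.

The output $B$ contains the unit vectors and consists of vectors $\succ0$. We need only one more fact about it:

> $(*)$ For every candidate $w$ formed from $B$, some $v\in B$ reduces $w$ or $-w$. In Variant III, some $v\in B$ with $v\le w$ reduces $w$.

Indeed, a candidate violating $(*)$ is not in $B$, since it reduces itself. Yet the last pass would have inserted it unchanged.

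## 3 One induction for all three variants

Fix one of the variants, and let $B$ be its output. For feasible points $x,y$ define the *interval*

$$I(x,y):=\{z\text{ feasible}:\ \min(x_i,y_i)\le z_i\le\max(x_i,y_i)\text{ for all }i\}.$$

In Variant III, we keep in $I(x,y)$ only the points that satisfy $z\le x$ or $z\le y$. In all cases $I(x,y)=I(y,x)$ is finite and contains $x$ and $y$.

**Lemma 3.1** *Let $x\neq y$ be feasible.*

(a) *If $z\in I(x,y)\setminus\{x,y\}$, then $|z-x|<|y-x|$ and $I(z,x)\subseteq I(x,y)\setminus\{y\}$.*

(b) *If $v$ reduces $y-x$, and in Variant III also $v\le y-x$, then $x+v\in I(x,y)$.*

**Proof.** (a) A point $t\in I(z,x)$ lies coordinatewise between $x$ and $y$, and $|t-x|\le|z-x|<|y-x|$. In Variant III we have $t\le z$ or $t\le x$, and hence $t\le x$ or $t\le y$.

(b) The first two conditions of Definition 2.1 place $x+v$ coordinatewise between $x$ and $y$. As observed in [10], the third gives feasibility: $A(x+v)\le Ax+(Ay-Ax)^+=\max(Ax,Ay)\le b$. In Variant III we also have $x+v\le y$. □

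**Proposition 3.2** *For any feasible points $x\prec y$ there is a $v\in B$ with $x+v\in I(x,y)$.*

**Proof.** We use induction on $|y-x|$. If $y-x$ is a unit vector, take $v=y-x$. Otherwise choose $i$ with $y_i>x_i$, which is possible since $y\succ x$. Then $y-e_i$ belongs to $I(x,y)\setminus\{x,y\}$, so this set has a best point $z$.

If $z\succ x$, apply the induction hypothesis to $x\prec z$ and use Lemma 3.1(a).

Otherwise $z\prec x\prec y$ are the three best points of $I(x,y)$. By Lemma 3.1(a), for both $p=x$ and $p=y$,

$$p\text{ is the only point of }I(z,p)\text{ that is better than }z.\tag{1}$$

The induction hypothesis for $z\prec p$ therefore gives

$$x-z\in B\qquad\text{and}\qquad y-z\in B.$$

In Variant III one of these is a unit vector: we have $z+e_j\le p$ for some $j$ and some $p\in\{x,y\}$, and (1) forces $z+e_j=p$.

Thus the admissible vector $y-x=(y-z)-(x-z)$ is a candidate. By $(*)$ and Lemma 3.1(b), there is a $v\in B$ such that $x+v$ or $y+v$ lies in $I(x,y)$. The second is impossible, because $y$ is the best point of $I(x,y)$. □

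Taking $y$ to be the optimal point, we obtain the main result of [10].

**Theorem 3.3** *Let $A,b,c,u$ be non-negative and integral, and let $\prec$ be a term order refining $c$. Each variant of Algorithm 2.2 terminates. Its output $B$ consists of vectors $\succ0$, and for every non-optimal feasible point $x$ there is a $v\in B$ with $x+v$ feasible. Hence the admissible vectors of $B$ form a test set for* (IP).

In [10] the whole output is called a test set. This presupposes that the unit vectors are feasible, which is no loss, since a variable with infeasible $e_i$ is zero at all feasible points. Under this assumption Variants I and III store only admissible vectors, so $B$ itself is a test set.

Variant II does not test its remainders for admissibility, and it can store useless vectors that violate the bounds of Definition 1.1. The following example shows that the word "admissible" in Theorem 3.3 is a necessary, if harmless, correction to the wording of [10, Theorem 3.8]. The example plays no role in the proof.

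**Example 3.4** Let

$$A=\begin{pmatrix}1&1&0&0\\1&2&2&2\end{pmatrix},\qquad b=\begin{pmatrix}1\\2\end{pmatrix},\qquad u=(2,1,1,1)^T,\qquad c=(4,5,6,7)^T.$$

All unit vectors are feasible. If $w$ is one of

$$e_2-e_1,\quad e_3-e_2,\quad e_4-e_3,\quad 2e_1-e_2,\quad 2e_1-e_4,$$

then no vector $v\succ0$ other than $w$ reduces $w$ or $-w$. Indeed, any such $v$ meeting the first two conditions of Definition 2.1 has $(Av)_k>0=(Aw)_k$, where $k=1$ for $w=e_2-e_1$ and $k=2$ for the other four.

Variant II therefore inserts the first three vectors in its first pass, and $2e_1-e_2=e_1-(e_2-e_1)$ in its second. In the third pass $(2e_1-e_2)-(e_4-e_3)$ is a candidate, and it may be reduced by $e_3-e_2$. The remainder $2e_1-e_4$ is then inserted, although $A(2e_1-e_4)=(2,0)^T\not\le b$.

## 4 Consequences for reduction and for exchange heuristics

Property $(*)$ asks only whether a first reduction step exists. The remainders computed by Variant II are therefore not needed.

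**Corollary 4.1** *In the setting of Theorem 3.3, assume that the unit vectors are feasible. Modify Variant II so that a candidate $w$ is discarded if an element of $B$ reduces $w$ or $-w$, and is inserted otherwise. For any order of the candidates, this algorithm terminates with a test set.*

**Proof.** Only admissible vectors are stored, so the algorithm terminates. Its output satisfies $(*)$, so the proof of Proposition 3.2 applies. □

Section 4 of [10] relates the first two passes to the 2-OPT and 3-OPT heuristics for 0/1 programs. Counting passes in our induction gives a guarantee for exchanges of any size. Let $B_k$ be the set $B$ after $k$ passes, or the output if the algorithm has stopped earlier.

**Corollary 4.2** *In the setting of Theorem 3.3, let $x\prec y$ be feasible with $|y-x|\le k+1$. In each variant there is a $v\in B_k$ with $x+v$ feasible.*

**Proof.** We check that the induction in Proposition 3.2 yields $v\in B_{d-1}$, where $d=|y-x|$. This is clear if $y-x$ is a unit vector or if $z\succ x$. In the remaining case $x-z$ and $y-z$ lie in $B_{d-2}$. So $y-x$ is a candidate in pass $d-1$, or in the last pass if that comes earlier. It is either inserted there or found reducible, so the vector required by $(*)$ can be taken from $B_{d-1}$. □

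## Conclusions

The correctness of the three variants follows from the stopping condition $(*)$ and one induction on distance. The variants enter that induction only through the choice of interval and, for Variant III, the check that one step is a unit vector. The argument relies on $A\ge0$, which provides the feasible point $y-e_i$ between $x$ and $y$. We make no claim for matrices with entries of both signs.
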